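# How Often Must a Switching Subgradient Method Check Its Constraints?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The switching subgradient method reaches accuracy $\varepsilon$ in $O(\varepsilon^{-2})$ steps, but it evaluates all $m$ constraints before each step. We give a deterministic rule that skips most of these evaluations. In Euclidean geometry, $O(m\varepsilon^{-1}+\varepsilon^{-2})$ one-bit checks suffice when the Lagrange multipliers are bounded and the constraint values have error $O(\varepsilon)$. One logarithmic factor covers the general case. The method still accepts stochastic subgradients and still obtains dual variables by counting steps. The bound is optimal, and it determines the deterministic oracle complexity of minimizing a maximum of $m$ nonsmooth convex functions. As an application, we find the deterministic complexity, at every accuracy and up to constants, of approaching the intersection of $m$ convex sets given by separation oracles.

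## 1 INTRODUCTION

Let $Q$ be a simple convex set, and consider the nonsmooth convex program

$$
f^*=\min_{x\in Q} f(x)\quad\text{s.t.}\quad g^{(l)}(x)\le 0,\quad l\in[m]. \tag{1}
$$

The switching method (Polyak, 1967; Nemirovski and Yudin, 1983) makes a *productive* step along a subgradient of $f$ when all constraints hold up to $\varepsilon$. Otherwise it makes a *non-productive* step along a subgradient of a violated constraint. The average of the productive points solves (1) approximately, and the numbers of non-productive steps give Lagrange multipliers (Bayandina et al., 2018). Tiapkin and Gasnikov (2022) proved that both properties survive when subgradients are stochastic and constraint values are inexact.

The number of steps does not depend on $m$, but the number of constraint evaluations is of order $m\varepsilon^{-2}$. In the parallel implementation of Tiapkin and Gasnikov, each constraint has its own worker, and every worker is polled in every iteration. This establishes more than is needed: every productive point is shown to be nearly feasible, although only their average is returned. We therefore ask: *how many checks does the switching method need, if it is to use neither random sampling of constraints nor exact values?*

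Earlier savings in high dimension rely on smoothness or randomization. Smoothing (Nesterov, 2005) minimizes a maximum of $m$ functions with $\tilde O(m/\varepsilon)$ oracle calls if their gradients are $O(1/\varepsilon)$-Lipschitz. Cotter et al. (2016), Xu (2020) and Gladin et al. (2026) sample the constraints or component functions. For a maximum of nonsmooth functions with exact values, Carmon et al. (2021) and Asi et al. (2021) showed that the randomized complexity is $\tilde\Theta(m\varepsilon^{-2/3}+\varepsilon^{-2})$.

To our knowledge, $O(m\varepsilon^{-2})$ has remained the best dimension-free bound for deterministic methods. The table compares the bounds for minimizing a maximum.

| Method | Information used besides subgradients | Samples the functions | Oracle calls |
|---|---|---|---|
| Switching method | inexact values | no | $O(m\varepsilon^{-2})$ |
| Smoothing | exact values, smoothness | no | $\tilde O(m\varepsilon^{-1})$ |
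| Asi et al. (2021) | exact values | yes | $\tilde O(m\varepsilon^{-2/3}+\varepsilon^{-2})$ |
| This paper | inexact threshold checks | no | $O(m\varepsilon^{-1}+\varepsilon^{-2})$ |

**Separation oracles.** Since our rule reads only one bit per check, it also applies to convex sets given by separation oracles. If $m$ such sets share a ball of radius $\gamma$, the perceptron finds a common point with $O(m\gamma^{-2})$ queries. We determine how much is saved when the output only has to be close to each set.

**Our contribution.**

- We give a primal-dual switching method with a deterministic schedule of checks. It has the accuracy guarantee of Tiapkin and Gasnikov and makes $O(m\varepsilon^{-1}+\varepsilon^{-2})$ checks, up to a logarithm of the size of the multipliers (Theorem 1).
- We deduce that minimizing a maximum of $m$ Lipschitz convex functions has deterministic complexity $\Theta(m\varepsilon^{-1}+\varepsilon^{-2})$ (Corollary 1). We also show that the saving does not extend to all mirror descent setups (Theorem 2).
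- For separation oracles, we show that reaching distance $\zeta$ from every set takes $\Theta\big(m\gamma^{-1}\min\{\sqrt{\log(\gamma/\zeta)},\gamma^{-1}\}+\gamma^{-2}\big)$ deterministic queries (Theorem 3).

**Paper organization.** Section 2 presents the method and the lower bounds. Section 3 treats separation oracles. Proofs omitted from the text are in Appendix A.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $\Pi_Q$ is the projection onto $Q$, $[m]=\{1,\dots,m\}$ and $a_+=\max\{a,0\}$. The symbols $O,\Omega,\Theta$ hide absolute constants, and a tilde also hides logarithms.

## 2 SWITCHING WITH FEW CHECKS

We first fix the oracle model. Then we describe when a single worker asks for a check, and finally we combine the workers into a primal-dual method.

### 2.1 Notation

The set $Q\subset\mathbb R^n$ is convex and compact, with diameter at most $D$. Problem (1) is feasible and has a solution $x^*$. We assume:

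- **(A1)** The functions $f$ and $g^{(l)}$ are convex and $M$-Lipschitz on $Q$.
- **(A2)** Given the past, the means of the stochastic subgradients $\nabla f(x,\xi)$ and $\nabla g^{(l)}(x,\xi)$ are subgradients at $x$. Their norms are at most $M$.
- **(A3)** We can evaluate functions $g^{(l)}_\delta$, not necessarily convex, with $|g^{(l)}_\delta-g^{(l)}|\le\delta$ on $Q$.

**Definition 1.** A *check* of constraint $l$ at $x$ *passes* if $g^{(l)}_\delta(x)\le\varepsilon/2+\delta$, and *fails* otherwise.

A passed check implies $g^{(l)}(x)\le\varepsilon/2+2\delta$. A failed check implies $g^{(l)}(x)>\varepsilon/2$.

The dual function is $\phi(\lambda)=\min_{y\in Q}\{f(y)+\sum_l\lambda_lg^{(l)}(y)\}$. Following Tiapkin and Gasnikov, we call $(\hat x,\hat\lambda)\in Q\times\mathbb R^m_+$ an *$(\varepsilon_\Delta,\varepsilon_g,\sigma)$-solution* if, with probability at least $1-\sigma$,

$$
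f(\hat x)-\phi(\hat\lambda)\le\varepsilon_\Delta,\qquad \max_l g^{(l)}(\hat x)\le\varepsilon_g .
$$

### 2.2 Request Rule

A worker remembers the last point $p$ at which its constraint passed a check. Its aim is to keep the average of the productive points close to the average of the corresponding points $p$. The latter average is nearly feasible for its constraint by convexity.

Fix an integer $K\ge1$. The run is divided into *epochs*. At the start of each epoch, the worker sets a vector $u=0$ and a scalar $w=1$. The point $p$ is undefined until the first passed check.

When shown a point $x$, the worker **requests a check** if $p$ is undefined or

$$
\langle u,\,x-p\rangle>D^2. \tag{2}
$$

A failed check leaves the worker's state unchanged. The first passed check only sets $p\leftarrow x$. Every later passed check performs, in this order,

$$
s=x-p,\qquad w\leftarrow w+\frac{\|s\|^2}{D^2},\qquad u\leftarrow u-\frac Kw\,s,\qquad p\leftarrow x. \tag{3}
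$$

A point at which the worker makes no request may be **accepted**. The worker then sets $u\leftarrow u+x-p$.

**Proposition 1.** *Suppose that at most $K^2$ points are accepted in an epoch. Suppose also that the points shown, together with the initial $p$ if it is defined, lie in a set of diameter at most $D$. Then at every moment of the epoch*

$$
\Big\|\sum_{\text{accepted }x}(x-p)\Big\|\le 3KD,
$$

*where each $p$ is taken at the time of acceptance, and update (3) has been made at most $2Kw$ times.*

Thus $O(K)$ passed checks account for $K^2$ accepted points, provided that $w=O(1)$. Condition (2) is a halfspace test in the spirit of Blackwell (1956). The correction of $u$ in (3) is what limits the number of requests.

### 2.3 Primal-Dual Convergence

It remains to control $w$, which adds up squared distances between successive passed points. The usual analysis of the subgradient method gives no bound on this sum. We obtain one by moving the iterate slightly back toward the worker's previous point after each passed check. Similar moves toward a stored point occur in Katyusha (Allen-Zhu, 2017) and Lookahead (Zhang et al., 2019).

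Let $0<\varepsilon\le MD$ and $0<\sigma\le1/2$, and put

$$
R=\frac{MD}{\varepsilon},\qquad K=\lceil18R\rceil,\qquad \eta=\frac{\varepsilon}{8M^2},\qquad \nu=2+\log\frac1\sigma .
$$

We call a number $\Lambda\ge1$ *admissible* if at least one of the following holds:

- $\Lambda\ge R$;
- $\Lambda\ge(1+2\delta/\varepsilon)\|\lambda^*\|_1$ for some $\lambda^*\ge0$ with $\phi(\lambda^*)=f^*$.

**Algorithm 1** (switching with requested checks).

1. Choose $x\in Q$. Set $S=W=0$ and $\alpha=R^2/(\Lambda K^2)$, and start an epoch.
2. While $S/(4R^2)+W<9\nu$, do one of the following.
   - **If no worker requests a check at $x$,** all workers accept $x$. Make the productive step $x\leftarrow\Pi_Q(x-\alpha\eta\nabla f(x,\xi))$ and add $\alpha$ to $S$. If this was the $K^2$-th productive step of the epoch, set $\alpha\leftarrow\min\{1,2\alpha\}$ and start a new epoch.
   - **Otherwise,** check the constraint $l$ of the first requesting worker at $x$.
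     - If the check fails, make the non-productive step $x\leftarrow\Pi_Q(x-\eta\nabla g^{(l)}(x,\xi))$ and add $1$ to $S$.
     - If it passes, let $s=x-p_l$, with $s=0$ if $p_l$ is undefined. Update worker $l$. Then set $x\leftarrow x-s/(2m)$ and add $\|s\|^2/(mD^2)$ to $W$.

Let $x^k$ be the point at which the $k$-th subgradient is drawn. Let $I$ and $J$ be the sets of productive and non-productive steps. For $k\in I$, let $\alpha_k$ be the value of $\alpha$ used. For $k\in J$, let $\alpha_k=1$ and let $l(k)$ be the constraint used. The output is

$$
A=\sum_{k\in I}\alpha_k,\qquad \hat x=\frac1A\sum_{k\in I}\alpha_kx^k,\qquad \hat\lambda_l=\frac{|\{k\in J:l(k)=l\}|}{A}.
$$

If $A=0$, the output is arbitrary.

**Theorem 1.** *Let $\Lambda$ be admissible. Then $(\hat x,\hat\lambda)$ is an $(\varepsilon,\varepsilon+2\delta,\sigma)$-solution. On every run, Algorithm 1 draws $O(R^2\log(\Lambda/\sigma))$ subgradients and makes*

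$$
O\big(mR\log(\Lambda/\sigma)+R^2\log(1/\sigma)\big)
$$

*checks. With exact subgradients, the algorithm is deterministic and the accuracy guarantee holds with certainty.*

*Remark 1.* The choice $\Lambda=R$ is always admissible. It requires neither Slater's condition nor the existence of multipliers, and it allows any $\delta$.

*Remark 2.* The method never looks for the most violated constraint. It may even take productive steps at points that violate some constraints badly.

*Remark 3.* Testing (2) for all workers takes $O(mn)$ arithmetic operations and no access to the constraints. The saving therefore matters when a check is expensive, for example a simulation or a message to a remote machine. We claim no gain in running time for explicitly stored linear constraints.

### 2.4 Optimality

For the lower bounds we allow a stronger oracle. A query $(l,x)$ returns the exact value $g^{(l)}(x)$ and an exact subgradient.

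**Theorem 2.** *Let $m\ge2$ and $f=0$, and fix a deterministic method.*

*(a) Let $\varepsilon\le1/3$. In sufficiently high dimension, there is a feasible problem on the unit Euclidean ball, with $1$-Lipschitz constraints, on which the method needs $\Omega(m\varepsilon^{-1}+\varepsilon^{-2})$ queries to reach $\max_lg^{(l)}(\hat x)\le\varepsilon$.*

*(b) Let $T\ge2$ be an integer and $n=(2mT^2)^T$. There is a feasible problem on the probability simplex in $\mathbb R^n$, with constraints that are $1$-Lipschitz in $\ell_1$, on which the method needs more than $T\lfloor m/2\rfloor$ queries to reach $\max_lg^{(l)}(\hat x)<1/8$.*

Part (a) combines the classical $\varepsilon^{-2}$ bound with the finite-sum adversary of Woodworth and Srebro (2016). We include its proof because part (b) and Theorem 3 build on the same adversary.

Part (b) explains why Theorem 1 is stated in Euclidean geometry. On the simplex at constant accuracy, the entropic switching method makes $N=O(\log n)$ steps and $mN$ checks. The lower bound is $\Omega(m\log n/\log(m\log n))$, so full polling is nearly optimal there.

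**Corollary 1.** *Let $m\ge2$, and let $f_1,\dots,f_m$ be convex and $M$-Lipschitz on $Q$. For $\varepsilon\le MD/6$, the worst-case number of value and subgradient queries that a deterministic method needs to minimize $F=\max_lf_l$ to accuracy $\varepsilon$, in unrestricted dimension, is*

$$
\Theta\Big(m\,\frac{MD}{\varepsilon}+\frac{M^2D^2}{\varepsilon^2}\Big).
$$

*Proof.* Compute $t_0=F(x^0)/M$ at some $x^0\in Q$, using $m$ queries. Minimize $Mt$ over $Q\times[t_0-D,t_0]$ subject to $f_l(x)-Mt\le0$. This problem has diameter at most $\sqrt2D$, Lipschitz constant $\sqrt2M$ and optimal value $\min F$.

By the minimax theorem it has a multiplier with $\|\lambda^*\|_1=1$. Theorem 1 with $\delta=0$, $\Lambda=1$, $\sigma=1/2$ and accuracy $\varepsilon/2$ gives the upper bound. The functions in the proof of Theorem 2(a) satisfy $\min_x\max_l g^{(l)}(x)=0$, so rescaling them gives the lower bound. $\square$

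## 3 SEPARATION ORACLES

### 3.1 Problem

Let $C_1,\dots,C_m\subset\mathbb R^n$ be closed convex sets. Suppose that they all contain the ball of radius $\gamma$ around an unknown point $x^*$ with $\|x^*\|\le1$. A query $(l,z)$ either confirms that $z\in C_l$, or returns a unit vector $v$ with $\langle v,y-z\rangle\le0$ for all $y\in C_l$. We seek a point within distance $\zeta$ of every $C_l$.

**Theorem 3.** *Let $m\ge2$, $0<\gamma\le1/9$ and $0\le\zeta\le\gamma/4$. Put $H=\min\{\log_2(\gamma/\zeta),\gamma^{-2}\}$, with $H=\gamma^{-2}$ for $\zeta=0$. In unrestricted dimension, the deterministic query complexity of this problem is*

$$
\Theta\Big(\frac{m\sqrt H}{\gamma}+\frac1{\gamma^2}\Big).
$$

*Remark.* For $\zeta=0$, the perceptron with full scans is optimal. For $\zeta=\gamma^{c}$ with a constant $c>1$, the factor multiplying $m$ falls from $\gamma^{-2}$ to $\gamma^{-1}\sqrt{\log(1/\gamma)}$.

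### 3.2 Algorithm

The cuts are now exact, so we keep all of them and use the least-norm point, as in Haugazeau (1968). Each worker queries a shifted point. The shift cancels that worker's error from the previous epoch.

Let $E=\lceil\log_2(\gamma/\zeta)\rceil$, $D=E^{-1/2}$ and $K=\lceil12D/\gamma\rceil$.

**Algorithm 2.** Maintain a polyhedron $P$, initially $\mathbb R^n$, and its least-norm point $x$. Set $r_{0,l}=0$ for all $l$. For $i=1,\dots,E$:

1. Start an epoch with every $p_l$ undefined, and set $e_l=2r_{i-1,l}$.
2. Repeat the following until $K^2$ points have been accepted.
   - If no worker requests a check at $x$, accept $x$.
   - Otherwise take a requesting worker $l$ and query $(l,x+e_l)$. Membership counts as a passed check at $x$. If a vector $v$ is returned, intersect $P$ with $\{y:\langle v,y-x\rangle\le-\gamma/2\}$ and recompute $x$.
   - If $\|x\|^2$ has grown by more than $D^2$ during this epoch, abandon the epoch. Return to step 1 with the same $i$ and the current $P$.
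3. Let $\bar x_i$ be the average of the accepted points. Let $r_{i,l}$ be the average of $x-p_l$ over the acceptances.

Return $\hat x=\sum_{i=1}^E2^{-i}\bar x_i\big/\sum_{i=1}^E2^{-i}$.

Each completed epoch halves the error bound. All epochs share one unit of squared movement, so an epoch costs only $O(1+1/(\gamma\sqrt E))$ passed checks per set. This is the source of the square root in Theorem 3.

## 4 CONCLUSION

In Euclidean geometry, a deterministic switching method needs about $1/\varepsilon$ passed checks per constraint on average, and about $1/\varepsilon^2$ failed checks in total. Stochastic subgradients, inexact values and counted multipliers are all compatible with this schedule.

Three questions remain open. We do not know whether the factor $\log\Lambda$ in Theorem 1 can be removed when no bound on the multipliers is available. Theorem 2(b) concerns constant accuracy and leaves the dependence on $\varepsilon$ on the simplex undetermined. Finally, we do not know the randomized counterpart of Theorem 3.

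## References

- Allen-Zhu, Z. (2017). Katyusha: the first direct acceleration of stochastic gradient methods. *STOC*.
- Asi, H., Carmon, Y., Jambulapati, A., Jin, Y., and Sidford, A. (2021). Stochastic bias-reduced gradient methods. *NeurIPS*. arXiv:2106.09481.
- Bayandina, A., Dvurechensky, P., Gasnikov, A., Stonyakin, F., and Titov, A. (2018). Mirror descent and convex optimization problems with non-smooth inequality constraints. arXiv:1710.06612.
- Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6.
- Carmon, Y., Jambulapati, A., Jin, Y., and Sidford, A. (2021). Thinking inside the ball: near-optimal minimization of the maximal loss. *COLT*. arXiv:2105.01778.
- Cotter, A., Gupta, M., and Pfeifer, J. (2016). A light touch for heavily constrained SGD. *COLT*. arXiv:1512.04960.
- Gladin, E., Popova, A., and Babinskii, G. (2026). Sampled-max subgradient method for convex finite-max optimization. arXiv:2609.32872.
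- Haugazeau, Y. (1968). *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*. Thesis, Université de Paris.
- Nemirovski, A., Juditsky, A., Lan, G., and Shapiro, A. (2009). Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19.
- Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Nesterov, Y. (2005). Smooth minimization of non-smooth functions. *Mathematical Programming*, 103.
- Polyak, B. (1967). A general method of solving extremum problems. *Soviet Mathematics Doklady*, 8.
- Tiapkin, D. and Gasnikov, A. (2022). Primal-dual stochastic mirror descent for MDPs. *AISTATS*. arXiv:2103.00299.
- Woodworth, B. and Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.
- Xu, Y. (2020). Primal-dual stochastic gradient method for convex programs with many functional constraints. *SIAM Journal on Optimization*, 30. arXiv:1802.02724.
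- Zhang, M., Lucas, J., Hinton, G., and Ba, J. (2019). Lookahead optimizer: k steps forward, 1 step back. *NeurIPS*.

## A MISSING PROOFS

### A.1 Proof of Proposition 1

Let $p_0,p_1,\dots,p_q$ be the successive values of $p$ in the epoch. Put $s_i=p_i-p_{i-1}$. Let $w_i$ be the value of $w$ after the $i$-th update (3), with $w_0=1$, and put $b_i=K/w_i$.

At an acceptance, (2) is false. Hence $\|u\|^2$ grows by

$$
2\langle u,x-p\rangle+\|x-p\|^2\le3D^2.
$$

At the $i$-th update, (2) is true. Hence $\|u\|^2$ changes by at most $-2b_iD^2+b_i^2\|s_i\|^2$. The second-order terms satisfy

$$
\sum_ib_i^2\|s_i\|^2=K^2D^2\sum_i\frac{w_i-w_{i-1}}{w_i^2}\le K^2D^2\sum_i\Big(\frac1{w_{i-1}}-\frac1{w_i}\Big)\le K^2D^2.
$$

There are at most $K^2$ acceptances, so

$$
\|u\|^2+2D^2\sum_{i=1}^qb_i\le4K^2D^2.
$$

This gives $\|u\|\le2KD$. Since $b_i\ge K/w$, it also gives $q\le2Kw$.

By the update rules, $\sum_{\text{accepted}}(x-p)=u+\sum_ib_is_i$. The sequence $b_i$ is nonincreasing. With $b_{q+1}=0$, summation by parts yields

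$$
\Big\|\sum_{i=1}^qb_is_i\Big\|=\Big\|\sum_{i=1}^q(b_i-b_{i+1})(p_i-p_0)\Big\|\le KD.
$$

Adding the two norm bounds completes the proof. $\square$

### A.2 Proof of Theorem 1

All iterates lie in $Q$, so Proposition 1 applies to every worker in every epoch. Note that $S=\sum_k\alpha_k=A+|J|$.

**Lemma 1.** *Algorithm 1 stops, and it obeys the stated bounds on subgradients and checks.*

*Proof.* One iteration increases $S/(4R^2)+W$ by at most $1$. Hence $S\le40R^2\nu$ and $W\le10\nu$ at all times. In particular, at most $40R^2\nu$ checks fail.

Since $K\le19R$, at most $\log_2\Lambda+10$ epochs have $\alpha<1$. Each completed epoch with $\alpha=1$ adds at least $K^2\ge324R^2$ to $S$. The number of epochs started is therefore at most $E=\log_2\Lambda+\nu+11$, and $|I|\le K^2E$.

The final values of $w$, summed over all workers and epochs, total at most $mE+mW$. By Proposition 1, the number of passed checks is at most

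$$
m+2Km(E+W)=O(mR\log(\Lambda/\sigma)).
$$

Every iteration is a productive step or a check, so the loop ends. $\square$

**Lemma 2.** *Put $A_0=R^2/\Lambda$. If $A>0$, then for every $l$,*

$$
g^{(l)}(\hat x)\le\frac{5\varepsilon}6+2\delta+\frac{\varepsilon A_0}{6A}.
$$

*Proof.* Let $a_0,\dots,a_j$ be the values of $\alpha$ in the epochs started. We have $a_0=A_0/K^2$ and $a_{i+1}\le2a_i$. All epochs but the last are complete, so $K^2\sum_{i<j}a_i\le A$. It follows that

$$
\sum_{i\le j}a_i\le\frac{A_0+2A}{K^2}.
$$

Let $p_l^k$ be the point stored by worker $l$ at step $k$, and put $\hat p_l=A^{-1}\sum_{k\in I}\alpha_kp_l^k$. Proposition 1, applied to each epoch, gives

$$
M\|\hat x-\hat p_l\|\le\frac{3KMD}{A}\cdot\frac{A_0+2A}{K^2}\le\frac\varepsilon6\Big(2+\frac{A_0}A\Big).
$$

Every $p_l^k$ passed a check, so $g^{(l)}(\hat p_l)\le\varepsilon/2+2\delta$ by convexity. The claim follows from (A1). $\square$

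Let $v_k$ be the stochastic subgradient drawn at step $k$, and let $\nabla_k$ be its conditional mean.

**Lemma 3.** *With probability at least $1-\sigma$, at termination and for all $y\in Q$,*

$$
\sum_k\alpha_k\langle\nabla_k,x^k-y\rangle\le\varepsilon R^2(8\nu-W)+\frac{\varepsilon S}4. \tag{4}
$$

*With exact subgradients, (4) always holds.*

*Proof.* Put $\omega=1/(2m)$ and

$$
\Phi=\|x-y\|^2+\omega\sum_{l:\ p_l\text{ defined}}\|p_l-y\|^2 .
$$

Initially $\Phi\le D^2$. The first passed checks of all workers together add at most $D^2/2$.

A later passed check replaces $(x,p_l)$ by $((1-\omega)x+\omega p_l,\ x)$. We have the identity

$$
\|(1-\omega)x+\omega p_l-y\|^2=(1-\omega)\|x-y\|^2+\omega\|p_l-y\|^2-\omega(1-\omega)\|s\|^2.
$$

Hence such a check decreases $\Phi$ by $\omega(1-\omega)\|s\|^2\ge\|s\|^2/(4m)$.

Projection is nonexpansive and $\alpha_k\le1$, so step $k$ changes $\Phi$ by at most $-2\eta\alpha_k\langle v_k,x^k-y\rangle+\eta^2M^2\alpha_k$. Summing all changes and using $\Phi\ge0$, we get

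$$
\sum_k\alpha_k\langle v_k,x^k-y\rangle\le\frac{D^2}\eta\Big(\frac34-\frac W8\Big)+\frac{\eta M^2S}2. \tag{5}
$$

We handle the noise $z_k=\nabla_k-v_k$ with the auxiliary sequence of Nemirovski et al. (2009). Start it at a fixed point of $Q$ and let $y^{k+1}=\Pi_Q(y^k-\eta\alpha_kz_k/2)$. Since $\|z_k\|\le2M$, the same one-step estimate gives, for all $y\in Q$,

$$
\sum_k\alpha_k\langle z_k,y^k-y\rangle\le\frac{D^2}\eta+\eta M^2S. \tag{6}
$$

Put $Z_k=\alpha_k\langle z_k,x^k-y^k\rangle$. The type of step $k$ and the quantities $\alpha_k,x^k,y^k$ are fixed before $v_k$ is drawn. Given the past, $Z_k$ has mean zero and lies in an interval of length $2\alpha_kMD$. By Hoeffding's lemma, for any $\theta>0$ the process

$$
\exp\Big(\theta\sum_{k\le t}Z_k-\frac{\theta^2M^2D^2}2\sum_{k\le t}\alpha_k\Big)
$$

is a supermartingale. Take $\theta=\eta/D^2$. The maximal inequality for nonnegative supermartingales shows that, with probability at least $1-\sigma$,

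$$
\sum_kZ_k\le\frac{D^2}\eta\log\frac1\sigma+\frac{\eta M^2S}2. \tag{7}
$$

With exact subgradients $Z_k=0$, and (7) always holds. Adding (5), (6) and (7), and substituting $D^2/\eta=8\varepsilon R^2$ and $2\eta M^2=\varepsilon/4$, proves (4). $\square$

*Proof of Theorem 1.* Lemma 1 gives the complexity bounds. For the accuracy, assume (4). We use convexity, the bound $g^{(l(k))}(x^k)>\varepsilon/2$ for $k\in J$, and $|J|=S-A$. For all $y\in Q$ these give

$$
\sum_{k\in I}\alpha_k\big(f(x^k)-f(y)\big)-\sum_{k\in J}g^{(l(k))}(y)
\le\varepsilon\Big[\frac A2+R^2\Big(8\nu-W-\frac S{4R^2}\Big)\Big]
\le\varepsilon\Big(\frac A2-2R^2\Big). \tag{8}
$$

The last inequality follows from the stopping rule and $\nu\ge2$.

If $A=0$, the left side of (8) is nonnegative at $y=x^*$, which is impossible. So $A>0$. Dividing (8) by $A$, using convexity of $f$ and maximizing over $y$, we obtain $f(\hat x)-\phi(\hat\lambda)\le\varepsilon/2$.

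By Lemma 2, it remains to show that $A\ge A_0$. Taking $y=x^*$ in (8) gives

$$
A\big(f(\hat x)-f^*\big)\le\varepsilon\Big(\frac A2-2R^2\Big). \tag{9}
$$

Suppose first that $\Lambda\ge R$. Since $f(\hat x)-f^*\ge-MD=-R\varepsilon$, inequality (9) gives $A\ge2R^2/(R+1/2)\ge R\ge A_0$.

Suppose instead that $\Lambda\ge(1+2\delta/\varepsilon)\|\lambda^*\|_1$, and assume $A<A_0$. Lemma 2 gives $Ag^{(l)}(\hat x)\le A_0(\varepsilon+2\delta)$ for all $l$. Since $f^*=\phi(\lambda^*)\le f(\hat x)+\sum_l\lambda_l^*g^{(l)}(\hat x)$, we get

$$
A\big(f(\hat x)-f^*\big)\ge-\varepsilon\Lambda A_0=-\varepsilon R^2.
$$

Then (9) yields $A\ge2R^2>A_0$, a contradiction. $\square$

### A.3 Proof of Theorem 2

**The adversary.** Suppose that the method makes at most $T\lfloor m/2\rfloor$ queries. Pad the sequence if necessary and split it into $T$ rounds of $\lfloor m/2\rfloor$ queries. Let $U_l\subseteq[T]$ be the set of rounds in which constraint $l$ is *not* queried. Each round belongs to at least half of the sets $U_l$. Therefore, for any nonnegative numbers $d_1,\dots,d_T$,

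$$
\max_l\sum_{k\in U_l}d_k\ge\frac12\sum_{k=1}^Td_k. \tag{10}
$$

We build nonnegative convex functions $c_1,\dots,c_T$, called *links*. Constraint $l$ is a convex nondecreasing function of the links with $k\in U_l$. Link $c_k$ is fixed at the end of round $k$, and we arrange that

$$
c_j(x)=0\quad\text{for all }j>k\text{ and all }x\text{ queried in round }k. \tag{11}
$$

Consider a query $(l,x)$ in round $k$. The adversary answers with the function obtained by replacing the links $c_j$, $j\ge k$, by zero. This function is already known, and it is a convex minorant of the final constraint. The two agree at $x$, because $k\notin U_l$ and (11) holds. So the value and subgradient returned are valid for the final constraint. A repeated query receives its earlier answer.

The answers in round $T$ do not involve $c_T$. Hence the output $\hat x$ is known before $c_T$ is chosen.

**Part (a).** At the end of round $k$, choose a unit vector $v_k$ orthogonal to $v_1,\dots,v_{k-1}$ and to all points queried so far. Choose $v_T$ orthogonal to $\hat x$ as well. Put

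$$
h=T^{-1/2},\qquad t_0(x)=h,\qquad t_k(x)=\langle v_k,x\rangle,\qquad c_k=(t_{k-1}-t_k)_+. \tag{12}
$$

Then (11) holds, and every link vanishes at the unit vector $x^*=h\sum_kv_k$. The map $x\mapsto(c_k(x))_k$ is $2$-Lipschitz. Thus the constraints

$$
g^{(l)}=\frac12\Big(\sum_{k\in U_l}c_k^2\Big)^{1/2}
$$

are convex and $1$-Lipschitz, and they vanish at $x^*$.

Since $t_T(\hat x)=0$, we have $\sum_kc_k(\hat x)\ge h$, and so $\sum_kc_k(\hat x)^2\ge T^{-2}$. By (10), some constraint has $g^{(l)}(\hat x)\ge1/(2\sqrt2\,T)$. This exceeds $\varepsilon$ for $T=\lfloor1/(3\varepsilon)\rfloor$, which proves the bound $\Omega(m/\varepsilon)$.

For the classical term, take $T=\lfloor1/(2\varepsilon^2)\rfloor$ and let all constraints equal $\max_{k\le T}(T^{-1/2}-\langle v_k,x\rangle)_+$. Choose the $v_k$ orthonormal, with $v_k$ orthogonal to the first $k$ query points. At the $k$-th query, the maximum is attained among the first $k$ terms, so these determine a valid answer. After $T-1$ queries, choose $v_T$ orthogonal to $\hat x$ and to all queries. The violation at $\hat x$ is at least $T^{-1/2}>\varepsilon$.

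**Part (b).** Index the coordinates by words of length $T$ over an alphabet of $2mT^2$ letters. The adversary chooses a word $a_1\dots a_T$. Let $t_k(x)$ be the mass that $x$ puts on words beginning with $a_1\dots a_k$, so that $t_0=1$ on the simplex. Put

$$
c_k=\Big(t_{k-1}-t_k-\frac1{2T}\Big)_+,\qquad g^{(l)}=\sum_{k\in U_l}c_k .
$$

The differences $t_{k-1}-t_k$ are the masses of disjoint sets of coordinates. Hence $g^{(l)}$ is $1$-Lipschitz in $\ell_1$. It vanishes at the vertex $a_1\dots a_T$.

At the end of round $k$, choose $a_k$ so that $t_k\le1/(2T)$ at all points queried so far, and also at $\hat x$ if $k=T$. There are at most $mT$ such points, and each excludes fewer than $2T$ letters, so a choice exists. Since $t_j$ is nonnegative and nonincreasing in $j$, (11) holds.

Finally,

$$
\sum_kc_k(\hat x)\ge1-\frac1{2T}-\frac12\ge\frac14 .
$$

By (10), some constraint has $g^{(l)}(\hat x)\ge1/8$. $\square$

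### A.4 Proof of Theorem 3

**Upper bound.** Suppose that the shifts satisfy $\|e_l\|\le\gamma/2$. We verify this by induction below.

If a query returns $v$, then $x^*+\gamma v\in C_l$ gives $\langle v,x^*-x\rangle\le-\gamma+\|e_l\|\le-\gamma/2$. Thus $x^*\in P$ and $\|x\|\le1$ throughout.

The polyhedra are nested. So any iterate $x'$ that comes after $x$ satisfies $\langle x,x'-x\rangle\ge0$, that is,

$$
\|x'-x\|^2\le\|x'\|^2-\|x\|^2. \tag{13}
$$

Each cut moves $x$ by at least $\gamma/2$. By (13), at most $4/\gamma^2$ queries return a cut. Fewer than $E$ epochs are abandoned, since each of them raises $\|x\|^2$ by more than $1/E$.

Again by (13), the points shown in one epoch have diameter at most $D$, and every worker has $w\le2$. By Proposition 1, each worker passes at most $1+4K$ checks per epoch. The total number of queries is therefore at most

$$
\frac4{\gamma^2}+2Em(1+4K)\le\frac4{\gamma^2}+10mE+\frac{96m\sqrt E}\gamma. \tag{14}
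$$

For a completed epoch, Proposition 1 also gives $\|r_{i,l}\|\le3D/K\le\gamma/4$. This closes the induction on the shifts.

Every stored point satisfies $p_l+e_l\in C_l$. Averaging over the $i$-th completed epoch gives

$$
\bar x_i-r_{i,l}+2r_{i-1,l}\in C_l .
$$

Take the convex combination of these points with weights $2^{-i}/Z$, where $Z=\sum_{i=1}^E2^{-i}\ge1/2$. The residuals telescope, and we obtain $\hat x-2^{-E}r_{E,l}/Z\in C_l$. Hence $\operatorname{dist}(\hat x,C_l)\le2^{-E}\gamma\le\zeta$.

If $\log_2(\gamma/\zeta)\le\gamma^{-2}$, then (14) is $O(m\sqrt H/\gamma+\gamma^{-2})$. Otherwise, use zero shifts and query the sets at $x$ one by one, adding a cut and starting again whenever one is returned. This finds a common point with at most $m(1+4/\gamma^2)=O(m\sqrt H/\gamma)$ queries.

**Lower bound.** Put

$$
E=\min\big\{\lceil\log_2(\gamma/\zeta)\rceil-1,\ \lfloor(9\gamma)^{-2}\rfloor\big\},\qquad
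L=\Big\lfloor\frac1{9\gamma\sqrt E}\Big\rfloor,\qquad T=EL,\qquad \beta=\frac1{2\sqrt{2L}} .
$$

Then $E,L\ge1$, $T=\Omega(\sqrt H/\gamma)$ and $\zeta<2^{-E}\gamma$.

Use the rounds of Appendix A.3 and the links (12). Split $[T]$ into the blocks $B_j=\{(j-1)L+1,\dots,jL\}$, $j\in[E]$, and define

$$
\psi_{l,j}=\Big(\sum_{k\in U_l\cap B_j}c_k^2\Big)^{1/2}-\beta\,t_{(j-1)L},\qquad
C_l=\{x:\psi_{l,j}(x)\le0\text{ for all }j\in[E]\}.
$$

Each $\psi_{l,j}$ is convex and $3$-Lipschitz. At the unit vector $x^*=h\sum_kv_k$ it equals

$$
-\beta h=-\frac1{2\sqrt2\,L\sqrt E}\le-3\gamma.
$$

So every $C_l$ contains the ball of radius $\gamma$ around $x^*$.

Consider a query $(l,x)$ in a round $k\in B_j$. For $j'>j$, orthogonality gives $\psi_{l,j'}(x)=0$. For $j'\le j$, the function $t_{(j'-1)L}$ is already known. As in Appendix A.3, dropping the unknown links then gives a known convex minorant of $\psi_{l,j'}$ that is exact at $x$.

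The adversary can therefore decide whether $x\in C_l$. If not, one of these minorants is positive at $x$. The adversary separates $x$ from the zero sublevel set of that minorant, which contains $C_l$.

Suppose that after $T\lfloor m/2\rfloor$ queries the output $\hat x$ is within $\zeta$ of every set. Then $\psi_{l,j}(\hat x)\le3\zeta$ for all $l$ and $j$. Put $\tau_j=t_{jL}(\hat x)$, so that $\tau_0=h$ and $\tau_E=0$. We have $\sum_{k\in B_j}c_k(\hat x)\ge\tau_{j-1}-\tau_j$. The Cauchy–Schwarz inequality and (10), restricted to $B_j$, give

$$
2\beta(\tau_{j-1}-\tau_j)\le\max_l\Big(\sum_{k\in U_l\cap B_j}c_k(\hat x)^2\Big)^{1/2}\le\beta\tau_{j-1}+3\zeta .
$$

Thus $\tau_j\ge\tau_{j-1}/2-3\zeta/(2\beta)$. Iterating yields $0=\tau_E\ge2^{-E}h-3\zeta/\beta$, so $\zeta\ge2^{-E}\beta h/3\ge2^{-E}\gamma$. This contradiction proves the bound $\Omega(m\sqrt H/\gamma)$.

For the remaining term, take $T=\lfloor1/(4\gamma^2)\rfloor$ and let all sets equal $\{x:\langle v_k,x\rangle\ge\gamma\text{ for all }k\le T\}$, with $v_k$ orthonormal. This set contains the ball of radius $\gamma$ around $2\gamma\sum_kv_k$, a point of norm at most $1$.

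Choose $v_k$ orthogonal to the $k$-th query point, and answer that query with $-v_k$. After $T-1$ queries, choose $v_T$ orthogonal to $\hat x$. The output is then at distance at least $\gamma>\zeta$ from the sets, which proves the bound $\Omega(\gamma^{-2})$. $\square$
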